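# An Inertial Self-Adaptive Two-Step Method with the Optimal Linear Rate for Pointwise Well-Conditioned Monotone Equilibrium Problems in Real Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive step sizes are meant to follow the local scale of a problem. Linear rates, however, are usually governed by the ratio of the largest Lipschitz constant to the smallest modulus of monotonicity over a whole region. We show that the largest *pointwise* ratio κ is enough. We treat equilibrium problems given by a continuous convex function and a strictly monotone operator whose pointwise condition number is at most κ on the whole Hilbert space. The operator need not be locally Lipschitz or strongly monotone. Given κ and a bound R on the distance to the solution, an inertial two-step method reaches distance ε in O(κ log(R/ε)) iterations, each with one operator evaluation and two convex programs. In infinite dimensions this order is optimal among deterministic methods. We also treat unconstrained, continuously differentiable monotone equations in ℝᵈ for which only the ratio of the extreme singular values of each Jacobian is bounded by K. They can be solved with O(K⁴ log(R/ε)) evaluations, independently of d. We do not claim that the exponent 4 is sharp.

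**Keywords:** equilibrium problem; variational inequalities; self-adaptive step size; pointwise condition number; quasiconformal mapping; oracle complexity

## 1. Introduction

Equilibrium problems give a common language for variational inequalities, saddle point problems and Nash games [1,2]. Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$ vanish on the diagonal. The problem reads:

$$\text{Find } p\in C \text{ such that } f(p,y)\ge 0 \text{ for all } y\in C. \tag{1}$$

Tran et al. [3] carried the extragradient method of Korpelevich [4] over to (1):

$$\begin{cases} v_n=\arg\min\{\lambda f(u_n,y)+\frac12\|u_n-y\|^2: y\in C\},\\ u_{n+1}=\arg\min\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2: y\in C\}.\end{cases} \tag{2}$$

Following Popov [5], Lyashko and Semenov [6] used only one new first argument of $f$ per iteration:

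$$\begin{cases} u_{n+1}=\arg\min\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2: y\in C\},\\ v_{n+1}=\arg\min\{\lambda f(v_n,y)+\frac12\|u_{n+1}-y\|^2: y\in C\}.\end{cases} \tag{3}$$

Kumam and Muangchoo [7] sought to speed up (3) by adding inertia and computing the step size from recent values of $f$. Their particular rule can stall (Example 1), but their aim raises a basic question. How fast can a method be if its steps follow the local scale of the problem?

Take $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuously differentiable, and put

$$L(x)=\|DF(x)\|,\qquad \mu(x)=\inf_{\|a\|=1}\langle DF(x)a,a\rangle .$$

The classical complexity is $O(Q\log(1/\varepsilon))$ with $Q=\sup L/\inf\mu$ (see [8,9]). A perfectly adaptive method should depend only on $\sup(L/\mu)$, that is, on a number $\kappa\ge1$ such that

$$L(x)\le\kappa\,\mu(x)\quad\text{for all } x. \tag{4}$$

The two quantities can be very different. For $F(x)=\|x\|^2x$ we may take $\kappa=3$, whereas $Q=\infty$ on every neighborhood of the solution.

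Adaptive methods for Lipschitz or locally Lipschitz operators are developed in [10–12]. Under the condition $L(x)\le L_0+L_1\|F(x)\|$, Greenberg and Loizou [13] obtain linear rates for strongly monotone operators, and Rudomanov et al. [14] determine the complexity of monotone equations up to logarithms. These analyses rely on constants that are valid over a whole region, and they give no rate in terms of $\kappa$ alone.

Conditions such as (4) have been studied in geometric function theory by Kovalev and Maldonado [15] and Kovalev [16]. Integration of (4) along a segment gives

$$\langle F(x)-F(y),x-y\rangle\ge\kappa^{-1}\|F(x)-F(y)\|\,\|x-y\|, \tag{5}$$

which is called $\delta$-monotonicity, with $\delta=1/\kappa$. For equations, (5) and the normalized steps of Shor and Goffin (see [17]) give the bound $O(\kappa^2\log(1/\varepsilon))$. Nothing better can be deduced from (5) alone (Remark 2).

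In this paper, we prove that the correct order under (4) is $\kappa$. We work with the following assumptions:

($f_1$) $f(x,y)=\langle F(x),y-x\rangle+h(y)-h(x)$, where $h:\mathbb H\to\mathbb R$ is convex and continuous and $F:\mathbb H\to\mathbb H$ is strictly monotone.

($f_2$) $F$ belongs to the class $\mathcal M_\kappa$ of Definition 1. This class contains all continuously differentiable operators that satisfy (4) on $\mathbb H$, and also nondifferentiable ones.

($f_3$) Problem (1) has a solution $p$, which is then unique.

Our results are as follows.

(i) Under ($f_1$)–($f_3$), an inertial variant of (3) that is given $\kappa$ and $R\ge\|u_0-p\|$ reaches distance $\varepsilon$ with $O(\kappa\log(R/\varepsilon))$ evaluations of $F$ (Theorem 1). The evaluation points may lie outside $C$. In infinite dimensions, no deterministic method has a better order (Theorem 2).

(ii) The proof rests on a three-point inequality (Lemma 5). It follows from (4) alone, contains no scale, and takes the place of the Lipschitz-type condition used in [3,6,7].

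(iii) For continuously differentiable monotone equations in $\mathbb R^d$, the weaker hypothesis $\|DF(x)\|\,\|DF(x)^{-1}\|\le K$ already gives the dimension-free bound $O(K^4\log(R/\varepsilon))$ (Theorem 3). Here $\mu(x)$ may vanish, as it does in bilinear games.

Section 2 collects definitions and auxiliary facts. Section 3 contains the algorithms and the three theorems. Section 4 gives applications, Section 5 works through examples, and Section 6 concludes.

## 2. Preliminaries

We write $P_E$ for the metric projection onto a closed convex set $E$.

**Definition 1.** An operator $F:\mathbb H\to\mathbb H$ belongs to $\mathcal M_\kappa$ if, for every finite-dimensional subspace $E$, the map $P_EF|_E$ is a pointwise limit of continuously differentiable maps $E\to E$ that satisfy (4). We then say that its *pointwise condition number* is at most $\kappa$.

**Lemma 1.** *The class $\mathcal M_\kappa$ is closed under sums, positive multiples, translations of the argument and addition of constants. It contains:*

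(i) *every continuously differentiable operator that satisfies* (4);

(ii) *every $L$-Lipschitz, $\mu$-strongly monotone operator with $L\le\kappa\mu$;*

(iii) *the operator $x\mapsto\|x\|^{\alpha-1}x$, with value $0$ at $0$, whenever $1/\kappa\le\alpha\le\kappa$.*

**Proof.** Condition (4) is preserved by the listed operations and by compression to a subspace. This gives the first assertion and (i). For (ii), mollify $P_EF|_E$. For (iii), use the maps $(k^{-1}+\|x\|^2)^{(\alpha-1)/2}x$. Their Jacobians are positive multiples of symmetric matrices with eigenvalues between $1$ and $\alpha$. □

**Lemma 2.** *Let $\Phi:\mathbb H\to\mathbb R$ be convex, and let $u^+$ minimize $\Phi$ over $\{y\in C:\|y-u\|\le s\}$. If $p\in C$ and $\Phi(p)<\Phi(u^+)$, then*

$$\|u^+-p\|^2\le\|u-p\|^2-s^2 .$$

**Proof.** For $\tau\in(0,1]$, the point $z_\tau=u^++\tau(p-u^+)$ lies in $C$ and satisfies $\Phi(z_\tau)<\Phi(u^+)$. Hence $\|z_\tau-u\|>s$. Letting $\tau\downarrow0$, we get $\|u^+-u\|=s$ and $\langle u^+-u,p-u^+\rangle\ge0$. Now expand $\|(p-u^+)+(u^+-u)\|^2$. □

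**Lemma 3.** [18,19] *Let $F:\mathbb H\to\mathbb H$ be continuous and monotone.*

(i) *The zero set of $F$ is convex, and $I+F$ is a bijection with a $1$-Lipschitz inverse.*

(ii) *If $D$ is nonempty, compact and convex, some $z\in D$ satisfies $\langle F(z),y-z\rangle\ge0$ for all $y\in D$.*

(iii) *If $F$ is strongly monotone and $f$ has the form in* ($f_1$), *then* (1) *has a solution.*

## 3. Main Results

We first state the method. It prescribes the length of each step and lets the bifunction determine the step size.

---

**Algorithm 1** Inertial two-step method with self-adaptive step sizes.

**Step 1:** Choose $u_0\in C$ and $R>0$. Put $v_{-1}=u_0$, $n=0$ and

$$q=\Big(1-\frac1{300^2\kappa}\Big)^{1/2},\qquad s_k=\frac{Rq^k}{300\sqrt\kappa}\quad(k\ge0).$$

**Step 2:** With $C_n=\{y\in C:\|y-u_n\|\le s_n\}$, compute

$$y_n\in\arg\min\{f(v_{n-1},y):y\in C_n\}.$$

**Step 3:** Take the inertial step

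$$v_n=y_n+\tfrac12(y_n-v_{n-1}).$$

**Step 4:** Compute

$$u_{n+1}\in\arg\min\{2f(v_n,y)+f(v_{n-1},y):y\in C_n\}.$$

Increase $n$ by one and return to Step 2.

---

**Remark 1.** The minimizers exist because $C_n$ is nonempty and weakly compact. After $F(u_0)$, each iteration needs only the new value $F(v_n)$.

By the Lagrange multiplier rule, either $y_n$ minimizes $f(v_{n-1},\cdot)$ over all of $C$, or

$$y_n=\arg\min\{\lambda_nf(v_{n-1},y)+\tfrac12\|u_n-y\|^2:y\in C\}$$

for a step size $\lambda_n>0$ such that $\|y_n-u_n\|=s_n$. Step 4 has the same description. Finding these step sizes requires no further values of $F$.

Geometrically decreasing step lengths go back to Shor and Goffin [17]. Step 3 is related to the reflected step of Malitsky [20].

The next two lemmas concern only the operator. They use the continuously differentiable function

$$\psi(t)=\begin{cases}3t-4t^2,&0\le t\le\frac12,\\ 1-t,&\frac12\le t\le1.\end{cases}$$

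It satisfies $\psi(0)=\psi(1)=0$, $0\le\psi\le\frac9{16}$ and $|\psi'|\le3$. Moreover, $\psi(t)\ge t$ on $[0,\frac12]$.

**Lemma 4.** *Let $F$ be a continuously differentiable map of a Euclidean space into itself that satisfies* (4) *and $F(0)=0$. Put $g(x)=\langle F(x),x\rangle$. If $\|w\|=r>0$ and $\|x\|\ge6\sqrt\kappa\,r$, then*

$$\langle F(x),w\rangle\le g(x)+8\int_0^{1/2}\langle F(tx+\psi(t)w),w\rangle\,dt \tag{6}$$

*and*

$$\int_0^{1/2}\max_{0\le\tau\le1}\|F(tx+\tau\psi(t)w)-F(tx)\|\,dt\le\frac{g(x)}{4r}. \tag{7}$$

**Proof.** For $|\tau|\le1$, consider the arc $\gamma_\tau(t)=tx+\tau\psi(t)w$ from $0$ to $x$, and its energy

$$\mathcal E_\tau=\int_0^1\langle DF(\gamma_\tau)\gamma_\tau',\gamma_\tau'\rangle\,dt .$$

We have $\gamma_\tau'(1)=x-\tau w$. Also, $\gamma_\tau''=-8\tau w$ on $(0,\frac12)$ and $\gamma_\tau''=0$ on $(\frac12,1)$. Integration by parts gives

$$\mathcal E_\tau=\langle F(x),x-\tau w\rangle+8\tau\int_0^{1/2}\langle F(\gamma_\tau),w\rangle\,dt. \tag{8}$$

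Since $\|\gamma_\tau'\|\ge\|x\|-3r\ge3\sqrt\kappa\,r$, condition (4) yields

$$\mathcal E_\tau\ge9r^2\int_0^1L(\gamma_\tau(t))\,dt\ge0. \tag{9}$$

Taking $\tau=1$ in (8) and (9) proves (6).

Next, define the finite number

$$J=\max_{0\le\tau\le1}\int_0^1\big[L(\gamma_\tau(t))+L(\gamma_{-\tau}(t))\big]\,dt .$$

For $-1\le\tau'\le\tau\le1$ we have

$$\|F(\gamma_\tau(t))-F(\gamma_{\tau'}(t))\|\le\frac{9r}{16}\int_{-1}^1L(\gamma_\sigma(t))\,d\sigma. \tag{10}$$

By Fubini's theorem, the integral of the right-hand side over $t\in[0,1]$ is at most $\frac9{16}rJ$.

Let $\tau$ attain the maximum in the definition of $J$, and add (8) for $\tau$ and $-\tau$. Using (9) and (10), we obtain

$$9r^2J\le\mathcal E_\tau+\mathcal E_{-\tau}=2g(x)+8\tau\int_0^{1/2}\langle F(\gamma_\tau)-F(\gamma_{-\tau}),w\rangle\,dt\le2g(x)+\frac92r^2J .$$

Thus $r^2J\le\frac49g(x)$. By (10) with $\tau'=0$, the left-hand side of (7) is at most $\frac9{16}rJ\le g(x)/(4r)$. □

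**Lemma 5** (Three-point inequality). *Let $F\in\mathcal M_\kappa$ and $p\in\mathbb H$, and put*

$$g(x)=\langle F(x)-F(p),x-p\rangle .$$

*If $r>0$, $\|x-y\|\le r$ and $\min\{\|x-p\|,\|y-p\|\}\ge6\sqrt\kappa\,r$, then*

$$r\,\|F(x)-F(y)\|\le4\big(g(x)+g(y)\big). \tag{11}$$

**Proof.** Let $E$ be the span of $p$, $x$, $y$ and $F(x)-F(y)$. Replacing $F$ by $P_EF|_E$ changes neither side of (11), and (11) passes to pointwise limits. After translations, we may therefore assume that $p=0$ and that $F$ is as in Lemma 4. We may also assume that $x\ne y$. Define

$$M(z)=8\int_0^{1/2}F(tz)\,dt .$$

For every $w$ with $\|w\|=r$, inequalities (6) and (7) give

$$\langle F(x)-M(x),w\rangle\le g(x)+8r\cdot\frac{g(x)}{4r}=3g(x).$$

The same argument applies at $y$. Hence

$$r\|F(x)-M(x)\|\le3g(x),\qquad r\|F(y)-M(y)\|\le3g(y). \tag{12}$$

Now take $w=r(y-x)/\|y-x\|$. Since $\psi(t)\ge t$ on $[0,\frac12]$, each point $ty$ with $t\in[0,\frac12]$ equals $tx+\tau\psi(t)w$ for some $\tau\in[0,1]$. By (7), we get $r\|M(y)-M(x)\|\le2g(x)$. Exchanging $x$ and $y$ and averaging the two bounds gives

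$$r\|M(x)-M(y)\|\le g(x)+g(y).$$

Together with (12), this proves (11). □

**Lemma 6.** *The sequences generated by Algorithm 1 satisfy $\|v_{n-1}-u_n\|\le6s_n$ and $\|v_n-u_n\|\le\frac92s_n$ for all $n\ge0$.*

**Proof.** The first bound holds for $n=0$. If it holds for $n$, then the identity

$$v_n-u_n=\tfrac32(y_n-u_n)-\tfrac12(v_{n-1}-u_n)$$

gives the second bound. Since $q>0.99$, it follows that $\|v_n-u_{n+1}\|\le\frac{11}2s_n\le6s_{n+1}$. □

**Lemma 7.** *Assume* ($f_1$)–($f_3$). *If $\|u_n-p\|\ge276\sqrt\kappa\,s_n$, then*

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-s_n^2 .$$

**Proof.** Put $\Phi(y)=2f(v_n,y)+f(v_{n-1},y)$ and $\Delta=F(v_n)-F(v_{n-1})$, and let $g$ be as in Lemma 5. Since $u_{n+1}\in C_n$, Step 2 gives

$$\begin{aligned}\Phi(u_{n+1})-\Phi(y_n)&=3\big[f(v_{n-1},u_{n+1})-f(v_{n-1},y_n)\big]+2\langle\Delta,u_{n+1}-y_n\rangle\\&\ge2\langle\Delta,u_{n+1}-y_n\rangle .\end{aligned} \tag{13}$$

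We have $f(p,y_n)\ge0$ because $y_n\in C$, and Step 3 gives $y_n-v_{n-1}=-2(y_n-v_n)$. Therefore

$$\begin{aligned}\Phi(y_n)-\Phi(p)&=\langle2F(v_n)+F(v_{n-1}),y_n-p\rangle+3\big(h(y_n)-h(p)\big)\\&\ge2\langle F(v_n)-F(p),y_n-p\rangle+\langle F(v_{n-1})-F(p),y_n-p\rangle\\&=2g(v_n)+g(v_{n-1})+2\langle\Delta,y_n-v_n\rangle .\end{aligned} \tag{14}$$

This is where the inertial step is used. It gives both $g(v_n)$ and $g(v_{n-1})$ a positive weight, as Lemma 5 requires.

By Lemma 6, $\|u_{n+1}-v_n\|\le\frac{11}2s_n$. Adding (13) and (14), we obtain

$$\Phi(u_{n+1})-\Phi(p)\ge g(v_n)+g(v_{n-1})-11s_n\|\Delta\|. \tag{15}$$

Let $r=45s_n$. By Lemma 6, $\|v_n-v_{n-1}\|\le r$, and both points are at distance at least $270\sqrt\kappa\,s_n=6\sqrt\kappa\,r$ from $p$. Lemma 5 and (15) now give

$$\Phi(u_{n+1})-\Phi(p)\ge\tfrac1{45}\big(g(v_n)+g(v_{n-1})\big)>0,$$

where the last inequality uses strict monotonicity. The claim follows from Lemma 2. □

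**Theorem 1.** *Assume* ($f_1$)–($f_3$) *and $R\ge\|u_0-p\|$. Then Algorithm 1 satisfies*

$$\|u_n-p\|\le R\Big(1-\frac1{300^2\kappa}\Big)^{n/2}\quad\text{for all }n\ge0. \tag{16}$$

*In particular, for $0<\varepsilon<R$, it reaches $\|u_n-p\|\le\varepsilon$ after $O(1+\kappa\log(R/\varepsilon))$ evaluations of $F$, with an absolute implied constant.*

**Proof.** Put $R_n=Rq^n=300\sqrt\kappa\,s_n$, and assume by induction that $\|u_n-p\|\le R_n$. If $\|u_n-p\|\ge276\sqrt\kappa\,s_n$, then Lemma 7 gives

$$\|u_{n+1}-p\|^2\le R_n^2-s_n^2=R_{n+1}^2 .$$

Otherwise,

$$\|u_{n+1}-p\|\le\|u_n-p\|+s_n\le\tfrac{277}{300}R_n\le R_{n+1}. \qquad\square$$

The matching lower bound is the classical resisting oracle argument (see [21,22]). We include it for completeness.

**Theorem 2.** *Let $\mathbb H$ be infinite-dimensional, $C=\mathbb H$, $h=0$, $\kappa>1$ and $R>0$. For every deterministic method that makes $N$ evaluations of $F$, there is a strongly monotone affine $F\in\mathcal M_\kappa$ whose zero $p$ satisfies $\|p\|=R$ and*

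$$\|\hat u-p\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^NR,$$

*where $\hat u$ is the output of the method. Hence accuracy $\varepsilon$ requires $N\ge\frac{\kappa-1}2\ln(R/\varepsilon)$.*

**Proof.** Put $\theta=(\kappa-1)/(\kappa+1)$ and $\beta=R\sqrt{1-\theta^2}$. For an orthonormal sequence $(e_i)$, let

$$F(x)=x-\theta\sum_{i\ge1}\langle x,e_i\rangle e_{i+1}-\beta e_1. \tag{17}$$

Then $L(x)\le1+\theta$ and $\mu(x)\ge1-\theta$, so (4) holds. The zero of $F$ is $p=\beta\sum_i\theta^{i-1}e_i$, and $\|p\|=R$.

When the method makes its $k$-th query $x_k$, choose $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. After the last query, choose the remaining $e_i$ orthogonal also to all queries and to $\hat u$. Then $F(x_k)$ involves only $e_1,\dots,e_k$, so the answers are well defined and consistent. Finally,

$$\|\hat u-p\|^2\ge\beta^2\sum_{i>N}\theta^{2i-2}=\theta^{2N}R^2 .$$

The last assertion follows from $\ln(1/\theta)\le2/(\kappa-1)$. □

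**Remark 2.** For any $\theta\in(0,1)$, the operator (17) satisfies $\|F(x)-F(y)-(x-y)\|\le\theta\|x-y\|$. With $\theta=\sqrt{1-\kappa^{-2}}$, it therefore satisfies (5). The proof above then gives $N\ge(\kappa^2-1)\ln(R/\varepsilon)$. Thus Theorem 1 is false if ($f_2$) is replaced by its two-point consequence (5).

We now weaken (4) in the case of equations. Let $F:\mathbb R^d\to\mathbb R^d$ satisfy the following conditions:

($F_1$) $F$ is continuously differentiable and monotone, and it has a zero $p$.

($F_2$) For every $x$, the Jacobian is invertible and $\|DF(x)\|\,\|DF(x)^{-1}\|\le K$.

The zero is unique, because the zero set is both convex and discrete. Condition ($F_2$) says that $F$ is quasiconformal with linear distortion at most $K$. It gives no positive lower bound on $\mu(x)$, so Lemma 4 is not available. We use a restarted, normalized form of the ergodic iteration of Bruck [23].

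---

**Algorithm 2** Restarted normalized iteration.

**Step 1:** Choose $u_0\in\mathbb R^d$ and $R>0$. Put $N=\lceil(2\cdot10^5K^2)^2\rceil$ and $n=0$.

**Step 2:** Put $x_0=u_n$. For $k=0,\dots,N-1$, stop if $F(x_k)=0$, and otherwise compute

$$a_k=\frac1{\|F(x_k)\|},\qquad x_{k+1}=x_k-\frac{2^{-n}R}{\sqrt N}\,a_kF(x_k).$$

**Step 3:** Put $u_{n+1}=\sum_{k<N}a_kx_k\big/\sum_{k<N}a_k$. Increase $n$ by one and return to Step 2.

---

The next lemma applies the length–volume method of quasiconformal theory [24] twice. Monotonicity provides families of segments for which all constants are independent of the dimension. The final step is the usual argument for local boundedness of monotone operators, which is also used in [14].

**Lemma 8.** *Assume* ($F_1$) *and* ($F_2$). *Let $z\ne p$, $\rho=\|z-p\|$ and $t=\|F(z)\|$. Then there is a point $c$ with $\|c-p\|\le4\rho$ such that*

$$\langle F(x),x-c\rangle\ge\frac{\rho}{128K^2}\|F(x)\|-4t\big(\|x-p\|+\rho\big)\quad\text{for all }x\in\mathbb R^d. \tag{18}$$

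**Proof.** By translation and scaling, we may assume that $p=0$ and $\rho=t=1$. Write $B_s$ for the closed ball of radius $s$ about $0$, and $|A|$ for the Lebesgue measure of $A$.

Put $T=I+F$ and $G=T^{-1}$. By Lemma 3 and the inverse function theorem, these are diffeomorphisms of $\mathbb R^d$, and $G$ is $1$-Lipschitz. Let $\sigma$ be the smallest singular value of $DF(x)$. For a unit vector $a$, monotonicity and ($F_2$) give

$$\sqrt{1+\sigma^2}\le\|DT(x)a\|\le1+K\sigma\le\sqrt2K\sqrt{1+\sigma^2}.$$

Hence all Jacobians of $T$ and $G$ have condition number at most $H=\sqrt2K$. By the change of variables formula, every Borel set $A$ satisfies

$$\int_A\|DT\|^d\le H^d|T(A)|,\qquad\int_A\|DG\|^d\le H^d|G(A)|. \tag{19}$$

We first show that $G(B_3)$ has large volume. Let $b=T(z)$, so that $\|b\|\le2$ and $\|G(b)-G(0)\|=1$. For $y\in B_{1/4}$, the Lipschitz property gives $\|G(y+b)-G(y)\|\ge\frac12$. Therefore

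$$\int_0^1\|DG(y+\tau b)\|\,d\tau\ge\tfrac14 .$$

Apply Jensen's inequality and integrate over $y\in B_{1/4}$. Since $B_{1/4}+\tau b\subset B_3$, we obtain from (19) that

$$16^{-d}|B_1|\le\int_{B_3}\|DG\|^d\le H^d|G(B_3)|. \tag{20}$$

Next, let $D$ be the convex hull of the compact set $G(B_4)$. Let $c+B_r$ be a largest ball contained in $D$. The function

$$\chi(x)=\max_{\|w\|=1}\Big(\langle w,x\rangle-\max_{e\in D}\langle w,e\rangle\Big)$$

is convex. For $s\ge0$, we have $\chi(x)\le-s$ exactly when $x+B_s\subset D$. Thus $\chi\ge-r$.

For almost every $x$, the gradient $w(x)=\nabla\chi(x)$ exists and is the unit vector that attains the maximum. Then

$$\langle w(x),x+rw(x)\rangle\ge\max_{e\in D}\langle w(x),e\rangle,$$

so $x+rw(x)$ is not an interior point of $D$. Since $G$ is an open map, this gives $\|T(x+rw(x))\|\ge4$.

If also $x\in G(B_3)$, then $\|T\|$ rises from at most $3$ to $4$ along the segment from $x$ to $x+rw(x)$ before the segment leaves $G(B_4)$. With $\phi=\|DT\|\,\mathbf 1_{G(B_4)}$, we get $\int_0^r\phi(x+sw(x))\,ds\ge1$. By Jensen's inequality,

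$$\frac1r\int_0^r\phi(x+sw(x))^d\,ds\ge r^{-d}. \tag{21}$$

For $s\ge0$, the map $x\mapsto x+sw(x)$ does not decrease distances, because $\nabla\chi$ is monotone. Hence the preimage of a Borel set $A$ under this map has measure at most $|A|$. Integrating (21) over $G(B_3)$ and using (19), we find

$$r^{-d}|G(B_3)|\le\int_{\mathbb R^d}\phi^d\le(4H)^d|B_1| .$$

Together with (20), this gives $r\ge1/(64H^2)=1/(128K^2)$.

Finally, let $e\in G(B_4)$. From $\|e+F(e)\|\le4$ and $\langle F(e),e\rangle\ge0$ we get $\|e\|\le4$, $\|F(e)\|\le4$ and $\langle F(e),e\rangle\le4$. In particular, $\|c\|\le4$. By monotonicity,

$$\langle F(x),x-e\rangle\ge\langle F(e),x-e\rangle\ge-4\|x\|-4 .$$

The left-hand side is affine in $e$, so it is at least $-4\|x\|-4$ for all $e\in D$. Minimizing it over $e\in c+B_r$ proves (18). □

**Theorem 3.** *Assume* ($F_1$), ($F_2$) *and $R\ge\|u_0-p\|$. Then Algorithm 2 satisfies $\|u_n-p\|\le2^{-n}R$ for every $n$, unless it has already stopped at $p$. Hence, for $0<\varepsilon\le R/2$, it reaches distance $\varepsilon$ after $O(K^4\log(R/\varepsilon))$ evaluations of $F$. The implied constant is absolute, and in particular independent of $d$.*

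**Proof.** It suffices to treat the first stage. Expanding $\|x_{k+1}-y\|^2$ and summing over $k$ gives

$$\sum_{k<N}a_k\langle F(x_k),x_k-y\rangle\le\frac{\sqrt N}{2R}\big(\|u_0-y\|^2+R^2\big)\quad\text{for all }y. \tag{22}$$

The same expansion with $y=p$ shows that $\|x_k-p\|^2\le2R^2$ for all $k$. Hence $\|u_1-p\|\le\sqrt2R$.

Suppose that $\|u_1-p\|>R/2$. Apply Lemma 3(ii) to the ball of radius $R/4$ about $u_1$. This ball contains no zero of $F$, so we obtain a point $z$ with

$$u_1-z=\frac R4\cdot\frac{F(z)}{t},\qquad t=\|F(z)\|>0 .$$

The distance $\rho=\|z-p\|$ lies in $[R/4,2R]$, and $\|u_0-z\|\le3R$. Put $S=\sum_{k<N}a_k$. Monotonicity and (22) with $y=z$ give

$$\frac{StR}4=\sum_{k<N}a_k\langle F(z),x_k-z\rangle\le5\sqrt NR .$$

Thus $St\le20\sqrt N$.

Now let $c$ be the point given by Lemma 8, so that $\|u_0-c\|\le9R$. By (18), and by (22) with $y=c$,

$$\frac{NR}{512K^2}-16RSt\le41\sqrt NR .$$

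It follows that $\sqrt N\le512\cdot361\,K^2<2\cdot10^5K^2$, which contradicts the choice of $N$. □

**Remark 3.** Truncating the sum in (17) after sufficiently many terms shows that a dimension-free bound for deterministic methods under ($F_1$) and ($F_2$) must grow at least linearly in $K$. We have not determined the optimal exponent, which lies between $1$ and $4$. With constraints, ($F_2$) does not even imply uniqueness. For $F(x)=(x_2,-x_1)$ and $C=\mathbb R\times\{0\}$, we have $K=1$, and every point of $C$ is a solution.

## 4. Applications

We first apply Theorem 1 to the variational inequality

$$\text{Find } p\in C \text{ such that } \langle F(p),y-p\rangle\ge0 \text{ for all } y\in C. \tag{23}$$

**Corollary 1.** *Let $F=F_1+\dots+F_m$ be strictly monotone, where $F_i\in\mathcal M_{\kappa_i}$, and put $\kappa=\max_i\kappa_i$. Assume that* (23) *has a solution $p$ with $\|u_0-p\|\le R$. Then Algorithm 1 with $h=0$ satisfies* (16), *whatever the number and the relative sizes of the terms. If $C=\mathbb H$, the iteration is explicit:*

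$$\begin{cases}v_n=\frac32\big(u_n-s_n\operatorname{sgn}F(v_{n-1})\big)-\frac12v_{n-1},\\ u_{n+1}=u_n-s_n\operatorname{sgn}\big(2F(v_n)+F(v_{n-1})\big),\end{cases}$$

*where $\operatorname{sgn}a=a/\|a\|$ for $a\ne0$ and $\operatorname{sgn}0=0$.*

**Proof.** Combine Lemma 1 and Theorem 1. □

The next result allows an arbitrary smooth, monotone and Lipschitz operator to be added to a smooth, pointwise well-conditioned one.

**Corollary 2.** *Let $f$ have the form in* ($f_1$), *where $F$ is continuously differentiable and monotone, not necessarily strictly. Suppose that*

$$L(x)\le L_0+\kappa\,\mu(x)\quad\text{for all }x\in\mathbb H,$$

*and that* (1) *has a solution $p$ with $\|u_0-p\|\le R$. Let $\eta>0$ and $0<\varepsilon\le R/2$. Then*

$$O\big((\kappa+L_0R/\eta)\log(R/\varepsilon)\big)$$

*evaluations of $F$ suffice to come within distance $\varepsilon$ of a point $p_\eta\in C$ such that $f(p_\eta,y)\ge-\eta\|y-p_\eta\|$ for all $y\in C$.*

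**Proof.** Put $\nu=\eta/R$. The operator $F+\nu(I-u_0)$ is strongly monotone and satisfies (4) with the constant $\max\{\kappa,1+L_0/\nu\}$. By Lemma 3(iii), some $p_\eta\in C$ satisfies

$$f(p_\eta,y)+\nu\langle p_\eta-u_0,y-p_\eta\rangle\ge0\quad\text{for all }y\in C. \tag{24}$$

By monotonicity, $f(p_\eta,p)\le-f(p,p_\eta)\le0$. Taking $y=p$ in (24) gives $\langle p_\eta-u_0,p-p_\eta\rangle\ge0$, and so $\|p_\eta-u_0\|\le R$. The required inequality now follows from (24), and Theorem 1 applies to the regularized problem. □

**Remark 4.** If $\kappa$ and $R$ are unknown, fix $\varepsilon\le\frac12$. For $j=0,1,2,\dots$, run Algorithm 1 from $u_0$ with $2^j$ in place of $\kappa$ and with $R=1/\varepsilon$, for $\lceil4\cdot300^2\,2^j\ln(1/\varepsilon)\rceil$ iterations. Under ($f_1$)–($f_3$), and provided that $\|u_0-p\|\le1/\varepsilon$, every run with $2^j\ge\kappa$ ends within distance $\varepsilon$ of $p$. The first such run is completed after $O(\kappa\log(1/\varepsilon))$ evaluations in total. This procedure does not provide a stopping test.

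## 5. Computational Illustration

The following examples are computed by hand. We report no machine experiments, and the constants in Algorithms 1 and 2 have not been optimized.

**Example 1.** A step size computed from bifunction values can collapse. Let $C=\mathbb H=\mathbb R$ and $f(x,y)=x(y-x)$, so that $p=0$. In the notation of [7], take zero inertia, $c_1=c_2=\frac12$, $\sigma=0.3$ and $\mu=\frac14$. Algorithm 1 of [7] becomes

$$u_{n+1}=u_n-\tfrac14\lambda_nv_n,\qquad v_{n+1}=u_{n+1}-\lambda_{n+1}v_n,$$

$$\lambda_{n+1}=\min\Big\{0.3,\ \frac{\frac14v_n(u_{n+1}-v_n)}{1+v_{n-1}(u_{n+1}-v_n)-\frac12(v_{n-1}-v_n)^2-\frac12(u_{n+1}-v_n)^2}\Big\},$$

as long as the fraction is positive. Start from $u_0=v_{-1}=1$, $v_0=0.9$ and $\lambda_0=0.1$. We claim that

$$0<\lambda_n\le0.1\cdot2^{-n},\qquad u_n\in[0.95,1],\qquad v_n\in[0.85,1].$$

If this holds up to the index $n$, then $u_{n+1}-v_n=\lambda_n(v_{n-1}-\frac14v_n)\in(0,\lambda_n]$. So the numerator lies in $(0,\lambda_n/4]$ and the denominator exceeds $\frac12$, which gives $0<\lambda_{n+1}\le\lambda_n/2$. The bounds on $u_{n+1}$ and $v_{n+1}$ follow by summing the steps.

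The iterates therefore stay away from $p$, so Theorem 1 of [7] needs a further hypothesis on the step sizes. Our Theorem 1 applies to this problem with $\kappa=1$.

**Example 2.** Bounded step sizes can lose the linear rate. Let $C=\mathbb H$, $h=0$ and $F(x)=\|x\|^2x$. Run (3) with arbitrary step sizes in $(0,\bar\lambda]$, starting from $u_0=v_0\ne0$ with $\bar\lambda\|u_0\|^2\le\frac14$. By induction, all iterates are positive multiples of $u_0$, and $\|v_n\|\le\|u_n\|\le\|u_0\|$. Hence $\|u_{n+1}\|\ge\|u_n\|(1-\bar\lambda\|u_n\|^2)$. Since $(1-a)^{-2}\le1+4a$ on $[0,\frac14]$, we obtain

$$\|u_n\|\ge\big(\|u_0\|^{-2}+4\bar\lambda n\big)^{-1/2}.$$

Algorithm 1 converges linearly on this problem, with $\kappa=3$.

**Example 3.** Let $A$ be a positive definite, possibly nonsymmetric $d\times d$ matrix that satisfies (4) with some $\kappa\ge2$. Let $(b_j)$ be dense in $\mathbb R^d$, and put

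$$F(x)=Ax+\sum_{j\ge1}\frac{2^{-j}}{1+\|b_j\|}\,\frac{x-b_j}{\|x-b_j\|^{1/2}} .$$

The series converges locally uniformly. Truncating it and smoothing the terms as in Lemma 1 shows that $F\in\mathcal M_\kappa$. For a unit vector $e$ and $t>0$, the quantity $\langle F(b_j+te)-F(b_j),e\rangle$ is at least a positive multiple of $\sqrt t$. Thus $F$ is not Lipschitz on any nonempty open set. Nevertheless, (16) holds for every admissible $C$ and $h$, with the same factor as for $x\mapsto Ax$.

**Example 4.** Let $W$ be an invertible skew-symmetric matrix with condition number $K_0$, and let $F(x)=Wx+\|x\|^2x-b$. Since $DF(0)=W$, condition (4) fails for every $\kappa$. The smallest singular value $\sigma$ of $DF(x)$ satisfies $\sigma\ge\|x\|^2$, and hence

$$\|W^{-1}\|^{-1}\le\sigma+3\|x\|^2\le4\sigma .$$

It follows that $\|DF(x)\|\le\|W\|+3\|x\|^2\le(4K_0+3)\sigma$. The operator is monotone and coercive, so it has a zero. Theorem 3 applies with $K=4K_0+3$, for every $b$.

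## 6. Conclusions

For equilibrium problems that satisfy ($f_1$)–($f_3$), a bound on the condition number at each point gives the same order of complexity as a bound on the global condition number. An inertial two-step method with self-adaptive step sizes attains the optimal order $\kappa\log(R/\varepsilon)$, whereas the two-point angle condition alone allows only $\kappa^2\log(R/\varepsilon)$. For smooth monotone equations in $\mathbb R^d$, a pointwise bound $K$ on the ratio of singular values already gives a linear rate that does not depend on the dimension.

We leave open the optimal exponent of $K$ in Theorem 3 and its validity in infinite dimensions. We also do not know whether the order in Theorem 1 can be reached when (4) is assumed only on $C$.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
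2. Muu, L.D.; Oettli, W. Convergence of an adaptive penalty scheme for finding constrained equilibria. *Nonlinear Anal.* **1992**, *18*, 1159–1166.
3. Tran, D.Q.; Le Dung, M.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
4. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
5. Popov, L.D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **1980**, *28*, 845–848.
6. Lyashko, S.I.; Semenov, V.V. A new two-step proximal algorithm of solving the problem of equilibrium programming. In *Optimization and Its Applications in Control and Data Sciences*; Springer: Cham, Switzerland, 2016; pp. 315–325.
7. Kumam, W.; Muangchoo, K. Inertial iterative self-adaptive step size extragradient-like method for solving equilibrium problems in real Hilbert space with applications. *Axioms* **2020**, *9*.
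8. Tseng, P. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **1995**, *60*, 237–252.
9. Nesterov, Y.; Scrimali, L. Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* **2011**, *31*, 1383–1396.
10. Malitsky, Y. Golden ratio algorithms for variational inequalities. *Math. Program.* **2020**, *184*, 383–410.
11. Ou, H.; Themelis, A.; Latafat, P. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. *arXiv* **2026**, arXiv:2609.15936.
12. Shehu, Y. A parameter-free adaptive reflected gradient method for monotone variational inequalities. *arXiv* **2026**, arXiv:2609.18355.
13. Greenberg, E.; Loizou, N. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. *arXiv* **2026**, arXiv:2610.16886.
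14. Rudomanov, M.; Fomin, I.; Gasnikov, A.V.; Stonyakin, F.S. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. *arXiv* **2026**, arXiv:2611.20296.
15. Kovalev, L.V.; Maldonado, D. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* **2005**, *49*, 1039–1060.
16. Kovalev, L.V. Quasiconformal geometry of monotone mappings. *J. Lond. Math. Soc.* **2007**, *75*, 391–408.
17. Goffin, J.L. On convergence rates of subgradient optimization methods. *Math. Program.* **1977**, *13*, 329–347.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
19. Kinderlehrer, D.; Stampacchia, G. *An Introduction to Variational Inequalities and Their Applications*; Academic Press: New York, NY, USA, 1980.
20. Malitsky, Y. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.* **2015**, *25*, 502–520.
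21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
22. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
23. Bruck, R.E. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *J. Math. Anal. Appl.* **1977**, *61*, 159–164.
24. Väisälä, J. *Lectures on n-Dimensional Quasiconformal Mappings*; Lecture Notes in Mathematics 229; Springer: Berlin, Germany, 1971.
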